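# Demonstrating Causation in Continuous Causal Bayesian Networks: Sound and Complete Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when data can show that a treatment changes the distribution of an outcome, and when they can show that the change is small. Both can be possible when the causal effect is unidentifiable. We answer the two questions for every causal graph with hidden variables, assuming that all observable variables, treatments included, are real-valued and have conditional densities. The data may be observational or experimental, and record all observable variables.

We measure the strength of an effect by a mean total variation distance, and show that each question obeys a zero-one law decided by a polynomial-time algorithm. If the first algorithm succeeds, some data force the strength to be arbitrarily close to one. If it fails, the data of every regular model are reproduced exactly by models of arbitrarily small strength. Regular models have positive, equicontinuous densities, and include linear Gaussian models. The second algorithm decides in the same way whether data can bound the strength from above. We also obtain sharp bounds for a class of graphs. Finite-valued variables are not covered.

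## Introduction

This paper concerns what can be learned about the strength of a causal effect that may be unidentifiable. An investigator who has a causal graph, and is deciding whether to collect data, can ask: "Could any data show that this treatment affects this outcome? Could any data show that the effect is weak?"

The theory of identifiability answers a more demanding question, namely whether all data determine the effect exactly. Tian and Pearl (2002; 2003) gave the Identify algorithm for this purpose. Shpitser and Pearl (2006) and Huang and Valtorta (2006) proved completeness, the latter directly for general causal graphs. The theory was later extended to collections of experiments (Lee, Correa & Bareinboim 2019; Kivva et al. 2022). A completeness proof exhibits one distribution with two explanations. It does not say what other distributions could reveal.

For finite state spaces, unidentifiable effects can be bounded (Manski 1990; Balke & Pearl 1997; Duarte et al. 2024; Bellot 2026). For continuous variables, bounds have been computed under restrictions on the functional form or continuity of the mechanisms (Kilbertus, Kusner & Silva 2020; Padh et al. 2023; Tan, Blanchet & Syrgkanis 2024; Zhang 2026).

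Two results on unrestricted mechanisms are closest to ours. Gunsilius (2021) proved the conjecture of Pearl (1995) that the instrumental variable model has no testable implications when the treatment is continuous. Evans (2021) characterized the pairs of variables that can be made equal while independent of all the others. The first result concerns one graph, and the second concerns special distributions. Neither says in which graphs an effect can be demonstrated.

In this paper, we answer both questions for real-valued variables with conditional densities. We repeatedly discard the non-ancestors of a set of nodes and the c-components on which Identify succeeds. What remains is the *core* of the set.

- Some data demonstrate an effect if and only if a directed path leads from the treatment to the outcome through nodes whose cores are empty.
- Some data limit the strength of the effect if and only if the treatment has no child in the core of the outcome.

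When a condition fails, the conclusion holds at every regular model. We hide parity checks in remote binary digits of the variables, leaving the data exactly unchanged. The checks use zero-sum keys on a spanning tree, as in Chaum (1988), Shpitser and Pearl (2006) and Evans (2021). Hiding a message without changing a distribution is the idea of perfect steganography (Cachin 1998).

The next section gives definitions and notations, and section three collects some lemmas. Section four introduces the core and constructs the alternative models. Section five presents the two algorithms and proves them sound and complete. Section six concludes.

## Definitions and Notations

Let $G$ be a directed acyclic graph with observable nodes $N$ and hidden nodes $U$, and let $n=|N|$. Observable variables take values in $\mathbb R$. Hidden variables take values in arbitrary standard Borel spaces. A *model* gives each node a conditional distribution given its parents. For an observable node $V$, this distribution must have a Lebesgue density $k_V$, called the *mechanism* of $V$.

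A mechanism is *equicontinuous* if

$$\lim_{h\to0}\ \sup\int |k_V(y+h\mid\cdot)-k_V(y\mid\cdot)|\,dy=0,\tag{1}$$

where the supremum is over all parent values. A model is *regular* if its mechanisms are positive and equicontinuous. For example, a model is regular if each observable variable is a function of its parents plus independent noise with a positive density.

For $V\in N$, consider the nodes that have a directed path to $V$ with no observable internal node. Let $Pa(V)$ be the observable ones and $DUP(V)$ the hidden ones. Write each hidden variable as a function of its parents and an independent noise, and let $u$ be the vector of these noises. Each mechanism then has the form $k_V(x_V\mid x,u)$. It depends on $x$ only through $Pa(V)$, and on $u$ only through the noises of $DUP(V)$.

Conversely, any mechanisms of this form, with any independent noises, come from a model on $G$. It suffices to let each hidden node record its noise and the values of its parents (compare Huang & Valtorta 2006, lemma 7, and Evans 2016). We use this form throughout. From now on, parents, children and directed paths refer to the relation $W\in Pa(V)$.

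Distinct observable nodes are *siblings*, written $V\leftrightarrow W$, if $DUP(V)\cap DUP(W)\ne\emptyset$. A subset of $N$ is *connected* if it is connected by sibling links between its own members. The maximal connected subsets of a set are its *c-components*. For $A\subseteq N$, define

$$Q[A](x)=E_u\prod_{V\in A}k_V(x_V\mid x,u).\tag{2}$$

This is the density of $x_A$ when the other observable variables are set by intervention. For disjoint $S,T\subseteq N$, the causal effect $P_t(s)$ is the marginal of $Q[N\setminus T]$ on $S$, at $x_T=t$. We also write $P_t$ for the probabilities of events under this intervention.

The *data* are the functions $Q[A]$ for $A$ in a given nonempty family $\mathcal A$ of subsets of $N$. Nonexperimental data correspond to $\mathcal A=\{N\}$. A model $M'$ *matches* $M$ if $Q'[A]=Q[A]$ almost everywhere for all $A\in\mathcal A$. Primes indicate quantities of $M'$. A matching model need not be regular.

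Fix $S$, $T$ and a nonempty set $X\subseteq T$. We study the effect of $X$ on $S$ with the rest of $T$ held fixed, so $X=T$ gives the total effect. Let $\varphi$ be the standard normal density and $\varphi_A=\prod_{V\in A}\varphi(x_V)$. Draw $t$ from $\varphi_T$, and obtain $\tilde t$ by redrawing the coordinates in $X$. The *strength* of the effect is

$$\Delta(M)=E_{t,\tilde t}\ \frac12\int|P_t(s)-P_{\tilde t}(s)|\,ds\ \in[0,1].\tag{3}$$

It is zero exactly when $P_t(s)$ does not depend on $t_X$, up to null sets. Strength concerns the distribution of the outcome, and can be zero even if individual units are affected. Let $\Delta^-(M)$ and $\Delta^+(M)$ be the infimum and supremum of $\Delta(M')$ over all $M'$ that match $M$.

**Definition 1** The effect is *demonstrable* if $\Delta^-(M)>0$ for some regular model $M$. It is *limitable* if $\Delta^+(M)<1$ for some regular model $M$.

We end this section with a graphical definition. Let $C\subseteq A$ be connected. Its *closure* $\langle C\rangle_A$ is the largest connected set $H$, with $C\subseteq H\subseteq A$, in which every node has a directed path inside $H$ to $C$. Paths of length zero are allowed. The closure exists because such sets are closed under union. We call $C$ *computable* if $\langle C\rangle_A=C$ for some $A\in\mathcal A$ containing $C$.

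## Lemmas

We start with the two rules of Tian and Pearl (2002), which are lemmas 1 and 2 of Huang and Valtorta (2006). Their proofs are unchanged when sums are replaced by integrals.

**Lemma 1** (i) If $B\subseteq A$ and no node of $A\setminus B$ has a child in $B$, then $\int Q[A]\,dx_{A\setminus B}=Q[B]$.

(ii) $Q[A]=\prod_C Q[C]$, where $C$ ranges over the c-components of $A$. If $Q[A]>0$ almost everywhere, each $Q[C]$ is almost everywhere a fixed product of quotients of marginals of $Q[A]$.

**Lemma 2** If $M$ is regular, $M'$ matches $M$, and $C$ is computable, then $Q'[C]=Q[C]$ almost everywhere.

Proof: This is the soundness of Identify. Take $A\in\mathcal A$ with $\langle C\rangle_A=C$. Starting from $A$, alternately keep only the ancestors of $C$ within the current set, and only the c-component containing $C$. The process stops at $\langle C\rangle_A$. By lemma 1, each step preserves the equality of $Q'$ and $Q$. □

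A *word* is a string of bits, and words are added bitwise modulo 2. A node can *read* a random word if the word is a function of the noises in its $DUP$ set.

**Lemma 3** Let $C$ be connected. By adding independent coordinates to the hidden noises, we can give each $V\in C$ a *key* $\kappa_V$, a word of any prescribed length that $V$ can read, such that

(i) $\sum_{V\in C}\kappa_V=0$;

(ii) the keys of any proper subset of $C$ are independent and uniform.

Proof: Take a spanning tree of sibling links in $C$. For each link $V\leftrightarrow W$, add a uniform word to the noise of a node in $DUP(V)\cap DUP(W)$. Let $\kappa_V$ be the sum of the words on the links at $V$. Each word occurs twice in the total, which gives (i). For (ii), root the tree at an omitted node. The keys of the other nodes determine the link words, working from the leaves upward, and this correspondence is a bijection. □

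For integers $m,J\ge1$, let $b(y)\in\{0,1\}^J$ be the binary representation of $\lfloor 2^{m+J}y\rfloor \bmod 2^J$. It consists of the binary digits of $y$ in places $m+1,\dots,m+J$. We apply $b$ to vectors coordinatewise.

**Lemma 4** Fix $J$ and let $m\to\infty$.

(i) Under an equicontinuous mechanism, the distribution of $b(x_V)$ tends to the uniform distribution, uniformly over parent values.

(ii) If $f$ is integrable on $\mathbb R^d$ and $w$ is a function of $d$ words, then $\int f(x)w(b(x))\,dx$ tends to $\int f$ times the mean value of $w$.

Proof: Any two level sets of $b$ are translates of each other by less than $2^{-m}$, so (i) follows from (1). Statement (ii) is a form of Fejér's lemma. If $f$ is a dyadic step function, it holds with equality for large $m$, and such functions are dense in $L^1$. □

The next lemma lets a node write a requested word $c$ into its digits, with at most one wrong bit. If the request is uniform, the node's distribution does not change.

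**Lemma 5** Let $\mu$ be a distribution on $\{0,1\}^J$ with $\eta=\max_b|\mu(b)-2^{-J}|<4^{-J}$. There is a function $\rho_\mu(b,c)\ge0$, continuous in $\mu$, such that

(i) $\sum_b\mu(b)\rho_\mu(b,c)=1$ for every $c$;

(ii) $2^{-J}\sum_c\rho_\mu(b,c)=1$ for every $b$;

(iii) $\rho_\mu(b,c)=0$ if $b$ and $c$ differ in more than one bit;

(iv) $\rho_\mu(b,c)\to2^J\,\mathbf 1[b=c]$ as $\eta\to0$.

Proof: List the words in a Gray code order, so that consecutive words differ in one bit. In this order, cut $[0,1)$ into intervals $I_c$ of length $2^{-J}$, and also into intervals $I'_b$ of length $\mu(b)$. Put

$$\rho_\mu(b,c)=2^J\,|I'_b\cap I_c|/\mu(b).$$

Properties (i), (ii) and (iv) are immediate. Corresponding endpoints of the two partitions differ by at most $2^J\eta<2^{-J}$. So $I'_b$ can meet only $I_b$ and the intervals next to it, which gives (iii). □

## Core Algorithm and Matching Models

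**Algorithm Core($R$)**

INPUT: $R\subseteq N\setminus T$.

OUTPUT: a subset of $N\setminus T$.

1. Let $F=N\setminus T$.
2. Drop from $F$ every node that has no directed path inside $F$ to $R\cap F$.
3. If no c-component of $F$ is computable, output $F$.
4. Otherwise, delete one computable c-component from $F$ and go to step 2.

There are at most $n$ deletions, and closures are found as in the proof of lemma 2. The running time is therefore polynomial in the sizes of $G$ and $\mathcal A$.

We call $V\in N\setminus T$ *anchored* if Core($\{V\}$) is empty, and *free* otherwise. A free node belongs to its own core.

**Lemma 6** Let $C$ be a c-component of Core($R$), and let $C\subseteq A\in\mathcal A$. Then $\langle C\rangle_A$ contains a node of $T$.

Proof: Suppose that $H=\langle C\rangle_A$ avoids $T$. We show that $H\subseteq F$ throughout the algorithm. This holds after step 1.

Every node of $H$ has a path inside $H$ to $C$, and from there a path inside the core to $R$. So step 2 drops no node of $H$. Since $H$ is connected, it lies in one c-component of $F$. That c-component contains $C$, which survives to the end, so step 4 does not delete it.

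Thus $H$ is a connected subset of the core and contains the c-component $C$. Hence $H=C$, and $C$ is computable. This contradicts step 3. □

**Lemma 7** Let $M$ be regular, with $K_0\varphi\le k_V\le K_1\varphi$ for all $V$, where $0<K_0\le1\le K_1$. Let $M'$ match $M$. At any point in a run of Core, let $I$ be the set of nodes deleted so far in step 4. Then $Pa(F)\subseteq T\cup F\cup I$. For almost every $t$, the density $f$ of $x_{F\cup I}$ in $M'$ under the intervention $T=t$ satisfies, almost everywhere,

$$K_0^{|I|}\,Q'[F]\,\varphi_I\ \le\ f\ \le\ K_1^{|I|}\,Q'[F]\,\varphi_I.\tag{4}$$

Proof: A node dropped in step 2 has no child among the nodes remaining in $F$. This proves the first claim.

Initially $I$ is empty and (4) holds with equality. In step 2, we integrate (4) over the dropped variables and use lemma 1(i). In step 4, lemmas 1(ii) and 2 give $Q'[F]=Q[C]\,Q'[F\setminus C]$. By (2), $Q[C]$ lies between $K_0^{|C|}\varphi_C$ and $K_1^{|C|}\varphi_C$. □

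We now construct matching models from nonempty cores. The nodes of a core will pass masked words toward $R$. This would be visible in the data if all nodes of a c-component took part at once. A parity check on the closure prevents that from happening in any of the data. By lemma 6, intervening on $T$ disables every such check.

Fix a regular model $M$ and positive integers $\ell,L,m$. The construction carries out at most $n$ *tasks*, of two kinds.

- An *alarm task* has $R=\{Y\}$ for a free node $Y$, with at most one task for each $Y$. It comes with an equicontinuous mechanism $q_Y$ satisfying $q_Y\le\gamma k_Y$ for a constant $\gamma$.
- A *display task* has $R=S$. It comes with a node $X_1\in X$ that has a child in Core($S$).

For each task, let $F=\mathrm{Core}(R)$. For each $W\in F\setminus R$, choose a child $\tau(W)\in F$. In a display task, also choose a child $\tau(X_1)\in F$.

Each task is run in $\ell$ *trials*. A trial has one *message block* of $L$ bit positions. It also has one *guard block* of $n$ positions for each pair $(C,A)$, where $C$ is a c-component of $F$ and $C\subseteq A\in\mathcal A$. Let $J$ be the total length of all blocks. We divide the word $b(y)$ into these blocks, and write $b_e(y)$ for its part in block $e$.

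Each $V\in N$ computes a *target* $c_V\in\{0,1\}^J$ and an *alarm* $\alpha_V\in\{0,1\}$ by the rules below. Every application of lemma 3 uses fresh noise. A *private word* is a fresh uniform word used by one node only.

**A) Guards.** Consider a guard block $g$ for $(C,A)$, and put $H=\langle C\rangle_A$. Take keys $\kappa_V$ on $H$. For each $W\in H\setminus C$, choose a child $\sigma(W)\in H$. Each $V\in H$ computes

$$a_V=\kappa_V+\sum_{W:\,\sigma(W)=V}b_g(x_W).\tag{5}$$

For $W\in H\setminus C$, the target in block $g$ is $a_W$. Fix words $z_V$, $V\in C$, whose sum is the all-ones word. A node $V\in C$ is *active* in a trial if $a_V=z_V$ in every guard block of $C$ in that trial.

**B) Messages.** Consider the message block $e$ of a trial. Take keys $\lambda_V$ separately on each c-component of $F$. An active node $V\in F$ computes

$$d_V=\lambda_V+\sum_{W:\,\tau(W)=V}b_e(x_W).\tag{6}$$

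For an inactive $V\in F$, the word $d_V$ is private. The target of $V\in F$ in block $e$ is $d_V$, unless the trial belongs to the alarm task of $V$ itself.

**C) Alarms.** Set $\alpha_V=1$ if $V$ has an alarm task and $d_V=0$ in some trial of that task. Otherwise set $\alpha_V=0$. All parts of targets not specified above are private words.

Let $\delta=1-(1-2^{-L})^\ell$, and take $L$ large enough that $\delta\gamma<1$ for every alarm task. For a node with an alarm task, put

$$k_V^1=q_V,\qquad k_V^0=\frac{k_V-\delta q_V}{1-\delta}.$$

For any other node, put $k_V^0=k_V$. These are equicontinuous mechanisms. The mechanisms of the new model $M'$ are

$$k'_V=k_V^{\alpha_V}(x_V\mid x,u)\ \rho_\mu\big(b(x_V),c_V\big),\tag{7}$$

averaged over the private words of $V$. Here $\mu$ is the distribution of $b(x_V)$ under $k_V^{\alpha_V}(\cdot\mid x,u)$.

By lemma 4(i), formula (7) is defined for all large $m$, and by lemma 5(i) it is a density. Each node uses only its parents and the noises it can read. So $M'$ is a model on $G$.

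**Lemma 8** The model $M'$ matches $M$.

Proof: Fix $A\in\mathcal A$, $x$ and $u$, and let $\omega$ denote all keys and private words. Let $\Pi$ be the product of the expressions (7) over $V\in A$, regarded as a function of the targets and alarms of $A$. It suffices to show that $E_\omega\Pi=\prod_{V\in A}k_V$.

Consider the *reference distribution* in which all targets are uniform, the alarm of each node with an alarm task equals 1 with probability $\delta$, and all of these are independent. Under it, $\Pi$ has the required mean, by lemma 5(ii) and the identity $\delta k_V^1+(1-\delta)k_V^0=k_V$. We compare the actual distribution with this one.

First, the guard parts of the targets are independent and uniform. Indeed, $x$ is fixed, so in each guard block they are private words, or keys of the proper subset $H\setminus C$ shifted by constants.

Next, condition on all keys and private words belonging to guard blocks. This fixes the guard parts of the targets and determines which nodes are active. There are two cases.

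*Case 1.* For some $V\in A$, the guard part of $c_V$ differs from that of $b(x_V)$ in more than one bit. By lemma 5(iii), $\Pi=0$ whatever the message parts and alarms are.

*Case 2.* There is no such $V$. We claim that in every trial, for every c-component $C$ of its core, the active nodes of $C\cap A$ form a proper subset of $C$. This is clear if $C\not\subseteq A$. Otherwise the trial has a guard block $g$ for $(C,A)$, and its closure $H$ lies in $A$. Summing (5) over $H$ and using lemma 3(i), we get

$$\sum_{V\in C}a_V=\sum_{W\in H\setminus C}\big(a_W+b_g(x_W)\big).$$

Each term on the right has at most one nonzero bit, and there are fewer than $n$ terms. The sum is therefore not the all-ones word. So some $V\in C$ has $a_V\ne z_V$, which proves the claim.

By the claim and lemma 3(ii), the words $d_V$, over all trials and all $V\in A$ for which they are defined, are conditionally independent and uniform. Each is used in a target or in an alarm, but never in both. So the message parts and alarms have their reference distribution.

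In both cases, the conditional mean of $\Pi$ equals its reference conditional mean given the guard parts. The guard parts also have their reference distribution, so the two means agree. □

To study $M'$ under intervention on $T$, we use a finite process without writing errors. Fix words $b_T$. Visit the nodes of $N\setminus T$ in topological order, apply rules A to C with $b_W$ in place of $b(x_W)$, and set $b_V=c_V$. We call this the *exact process*. Let $p=2^{-n^2|\mathcal A|}$.

**Lemma 9** (i) If there is no display task, the joint distribution of the words and alarms of the exact process does not depend on $b_T$.

(ii) For every $b_T$, the following holds with probability at least $1-n(1-p)^\ell$. Every node with an alarm task has alarm 1, and every display task has a message block $e$ with

$$\sum_{V\in F\cap S}b_{V,e}=b_{X_1,e}.\tag{8}$$

Proof: By lemma 6, $H\setminus T$ is a proper subset of $H$ for every guard block. The guard keys of the nodes outside $T$ are therefore independent and uniform, and each is used just once. So we may replace every $a_V$ by a private word without changing the distribution of the process. After this replacement, only display tasks refer to $b_T$. This proves (i).

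In each trial, all nodes of $F$ are then active with probability at least $p$, independently across trials. In such a trial, sum (6) over $F$. The keys cancel. Each $W\in F\setminus R$ has $b_{W,e}=d_W$, so its terms cancel too. What remains is $d_Y=0$ for an alarm task, and (8) for a display task. A union bound over the tasks gives (ii). □

Let $w(b,\alpha\mid b_T)$ be $2^{J|N\setminus T|}$ times the probability that the exact process yields the words $b$ and the alarms $\alpha$. This function does not depend on $m$. For a fixed alarm vector $\alpha$, let $Q^\alpha$ be defined by (2) from the mechanisms $k_V^{\alpha_V}$.

**Lemma 10** For every $t$, as $m\to\infty$,

$$\int\Big|\,Q'[N\setminus T]-\sum_\alpha Q^\alpha[N\setminus T]\ w\big(b(x_{N\setminus T}),\alpha\mid b(t)\big)\Big|\,dx_{N\setminus T}\ \to\ 0.$$

Proof: Multiply the expressions (7) over $V\notin T$, and replace each $\rho_\mu(b,c)$ by $2^J\mathbf 1[b=c]$. Taking the expectation over $u$ and $\omega$ gives exactly the sum in the statement.

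By lemmas 4(i) and 5(iv), this replacement changes the product of the factors $\rho_\mu$ by at most a number $\eta_m$ that tends to zero, uniformly in $x,u,\omega$. The integrand is thus at most $\eta_m\sum_\alpha Q^\alpha[N\setminus T]$, whose integral is at most $2^n\eta_m$. □

## Demonstrate and Limit Algorithms For $P_t(s)$

We first show that the mechanisms of all free nodes can be rewritten simultaneously. For a bounded measurable function $h(t,s)$, write

$$\theta_h(M)=\iint h(t,s)\,P_t(s)\,\varphi_T(t)\,ds\,dt.$$

**Lemma 11** Let $M$ be regular. Obtain $M^*$ from $M$ by adding independent coordinates to the hidden noises and giving arbitrary mechanisms to any set of free nodes. For every bounded measurable $h$ and every $\varepsilon>0$, some $M'$ that matches $M$ satisfies

$$\Delta(M')\le\Delta(M^*)+\varepsilon,\qquad |\theta_h(M')-\theta_h(M^*)|\le\varepsilon .$$

Proof: Regard $M$ as a model that ignores the added noises. We first reduce to new mechanisms $q_V$ that are equicontinuous and bounded by a multiple of $k_V$.

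Convolving $q_V$, in the variable $x_V$, with a normal density makes it equicontinuous. The convolutions converge to $q_V$ almost everywhere as the variance tends to zero. For an equicontinuous $q_V$, the mechanisms

$$\min(q_V,jk_V)+\Big(1-\int\min(q_V,jk_V)\,dx_V\Big)k_V$$

are equicontinuous and at most $(j+1)k_V$. They converge pointwise to $q_V$ as $j\to\infty$, because $k_V>0$.

In each of these two limits, Scheffé's lemma, applied to the joint distribution of $x_{N\setminus T}$ and $u$, shows that the causal effects converge in $L^1$ for every $t$. Hence $\Delta$ and $\theta_h$ converge, and the reduction is justified.

Now use the construction with one alarm task for each rewritten node and no display task. Let $\beta>0$. Choose $\ell$ with $n(1-p)^\ell\le\beta$, then choose $L$ as the construction requires, and let $m\to\infty$. By lemma 8, $M'$ matches $M$.

Let $\alpha^*$ be the vector in which all these nodes have alarm 1. The mechanisms selected by $\alpha^*$ are those of $M^*$. By lemma 9(i), $w$ does not depend on $b(t)$. By lemmas 4(ii) and 9(ii), the terms of lemma 10 with $\alpha\ne\alpha^*$ have total integral at most $\beta+o(1)$.

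Let $\bar w(b_S)$ be the mean of $w(b,\alpha^*)$ over the words outside $S$. It is nonnegative, and its own mean lies in $[1-\beta,1]$. Integrate the term $\alpha^*$ over the variables outside $S\cup T$. Lemma 4(ii) applies for almost every $s$ and for each of the finitely many values of $b_S$. Dominated convergence then gives, for every $t$,

$$\int\big|P'_t(s)-P^*_t(s)\,\bar w(b(s))\big|\,ds\le\beta+o(1).\tag{9}$$

The factor $\bar w(b(s))$ is the same for $t$ and $\tilde t$. Using (9) twice, and lemma 4(ii) once more, we obtain

$$\int|P'_t(s)-P'_{\tilde t}(s)|\,ds\le\int|P^*_t(s)-P^*_{\tilde t}(s)|\,ds+2\beta+o(1).$$

In the same way,

$$\Big|\int h(t,s)\big(P'_t(s)-P^*_t(s)\big)\,ds\Big|\le2\beta\sup|h|+o(1).$$

The left sides are bounded, so Fatou's lemma lets us average these estimates over $t$ and $\tilde t$. Taking $\beta$ small and $m$ large finishes the proof. □

An *anchored path* is a directed path $V_0\to V_1\to\dots\to V_j$ with $V_0\in X$ and $V_j\in S$, in which $V_1,\dots,V_j$ are anchored. The next lemma shows that dependence along such a path cannot be explained away. Divide $\mathbb R$ into $r$ intervals, called *bins*, of equal standard normal probability.

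**Lemma 12** Let $M$ satisfy the assumptions of lemma 7, and let $V_0\to\dots\to V_j$ be an anchored path. Suppose that for each $i\ge1$, and for all parent values, $k_{V_i}$ gives probability at least $1-\xi$ to the bin containing $x_{V_{i-1}}$. Then

$$\Delta^-(M)\ge(1-1/r)(1-2nK_1^n\xi).\tag{10}$$

Proof: Let $M'$ match $M$. Fix $i\ge1$, and write $V=V_i$ and $W=V_{i-1}$. Since $V$ is anchored, a run of Core($\{V\}$) deletes a computable c-component $C$ containing $V$. Apply lemma 7 just before that deletion. Together with lemmas 1(ii) and 2, it shows that the density of $x_{F\cup I}$ is at most

$$K_1^{|I|}\,Q[C]\,Q'[F\setminus C]\,\varphi_I\ \le\ K_1^n\,(E_uk_V)\,Q'[F\setminus C]\,\varphi_{(I\cup C)\setminus\{V\}}.$$

We have $W\in T\cup F\cup I$. Every node of $F$ is an ancestor of $V$, so $V$ has no child in $F$. Hence $E_uk_V$ is the only factor on the right that depends on $x_V$.

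Its integral over the values of $x_V$ outside the bin of $x_W$ is at most $\xi$. The remaining factors, other than $K_1^n$, integrate to one. So, for almost every $t$, the probability in $M'$ that $V$ and $W$ lie in different bins is at most $K_1^n\xi$.

Summing over the path, $V_j$ lies in the bin of $t_{V_0}$ with probability at least $1-nK_1^n\xi$. If $t_{V_0}$ and $\tilde t_{V_0}$ lie in different bins, the total variation distance in (3) is thus at least $1-2nK_1^n\xi$. The bins differ with probability $1-1/r$. □

We can now state the first algorithm.

**Algorithm Demonstrate**

INPUT: $G$, $\mathcal A$, disjoint sets $S,T\subseteq N$, and a nonempty $X\subseteq T$.

OUTPUT: an anchored path or FAIL.

1. Compute Core($\{V\}$) for each $V\in N\setminus T$, and mark the anchored nodes.
2. If there is an anchored path, output it.
3. Otherwise, output FAIL.

**Theorem 1** For real-valued observable variables with conditional densities, Demonstrate is sound and complete for demonstrability. More precisely:

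(i) If it outputs a path, the supremum of $\Delta^-(M)$ over regular models is 1.

(ii) If it outputs FAIL, then $\Delta^-(M)=0$ for every regular model $M$.

Proof: (i) Give each path node $V_i$, $i\ge1$, the mechanism

$$\varphi(x_{V_i})\Big(\xi+(1-\xi)\,r\,\mathbf 1\big[x_{V_i}\text{ and }x_{V_{i-1}}\text{ share a bin}\big]\Big).$$

Give every other observable node the mechanism $\varphi$. This model is regular, and lemma 12 applies with $K_0=\xi$ and $K_1=r$. Take $r$ large and then $\xi$ small in (10).

(ii) Let $M^*$ be $M$ with the mechanism of every free node replaced by $\varphi$. Every directed path from $X$ to $S$ that avoids $T$ after its first node contains a free node, and free nodes now ignore their parents. So $P^*_t(s)$ does not depend on $t_X$, and $\Delta(M^*)=0$. Lemma 11 gives $\Delta^-(M)=0$. □

We turn to upper bounds on the strength.

**Lemma 13** If some $X_1\in X$ has a child in Core($S$), then $\Delta^+(M)=1$ for every regular model $M$.

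Proof: Use the construction with one display task and no alarm task. Given $\beta>0$, choose $\ell$ with $n(1-p)^\ell\le\beta$, and then $L$ with $\ell2^{-L}\le\beta$. By lemma 8, $M'$ matches $M$.

Let $B_t$ be the set of outcomes $s$ such that $b(s)$ and $b(t)$ satisfy (8) in some message block. The vector $b(t)$ has finitely many possible values, so lemmas 10, 4(ii) and 9(ii) give $P'_t(B_t)\ge1-\beta-o(1)$ for every $t$, as $m\to\infty$.

The value $\tilde t_{X_1}$ is independent of $t$, and its word tends to uniform by lemma 4(i). For any fixed $s$, the probability that $s\in B_{\tilde t}$ is therefore at most $\ell2^{-L}+o(1)$, uniformly in $s$. By Fatou's lemma,

$$\Delta(M')\ge E_{t,\tilde t}\big[P'_{\tilde t}(B_{\tilde t})-P'_t(B_{\tilde t})\big]\ge1-2\beta-o(1).\qquad\square$$

**Algorithm Limit**

INPUT: as for Demonstrate.

OUTPUT: SUCCESS or FAIL.

1. Compute Core($S$).
2. If no node of $X$ has a child in it, output SUCCESS.
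3. Otherwise, output FAIL.

**Theorem 2** For real-valued observable variables with conditional densities, Limit is sound and complete for limitability. More precisely:

(i) Suppose that it succeeds, and that $M$ is regular with $K_0\varphi\le k_V\le K_1\varphi$ for all $V$ and some $K_0>0$. Then every matching model satisfies $P'_t(s)\le(K_1/K_0)^nP'_{\tilde t}(s)$ almost everywhere, and $\Delta^+(M)\le1-K_0^n$. In particular, $\Delta^+(M)=0$ for some regular $M$.

(ii) If it fails, then $\Delta^+(M)=1$ for every regular model $M$.

Proof: (i) Apply lemma 7 at the end of Core($S$). Step 2 never drops a node of $S$, so $S\subseteq F\cup I$. Let $\pi_t(s)$ be the marginal on $S$ of the probability density $Q'[F]\varphi_I$. Then

$$K_0^n\,\pi_t(s)\le P'_t(s)\le K_1^n\,\pi_t(s).$$

No node of $X$ has a child in $F$, so $\pi_t=\pi_{\tilde t}$. Both bounds follow. For the last claim, take $k_V=\varphi$ for all $V$.

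(ii) This is lemma 13. □

Some examples with $\mathcal A=\{N\}$ and $S=\{Y\}$ show how these notions differ from identifiability. In the first three, $T=X=\{X_1\}$ and the effect is unidentifiable.

1. Take the instrumental graph $Z\to X_1\to Y$ with $X_1\leftrightarrow Y$. The node $Y$ is free. The effect is neither demonstrable nor limitable, and this applies even to linear Gaussian data with a strong instrument.
2. Take $X_1\to W\to Y$ with $X_1\leftrightarrow W$. Here $W$ is free and $Y$ is anchored. The effect is limitable but not demonstrable.
3. Add the edge $X_1\to Y$ to the previous graph. The effect is now both demonstrable and limitable.
4. Take $X_1\to W\to Z\to Y$, $X_2\to Z$ and $X_3\to Y$, with $X_1\leftrightarrow W$, $X_2\leftrightarrow Z$ and $W\leftrightarrow Y$. Let $T=\{X_1,X_2,X_3\}$ and $X=\{X_3\}$. The treatment $X_3$ is unconfounded, and $Q[\{Y\}]$ is identifiable. But neither $\{W,Y\}$ nor $\{Z\}$ is computable, so $Y$ is free. The effect is neither demonstrable nor limitable.

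Finally, lemma 11 yields sharp bounds. Let $D$ be the set of nodes with a directed path inside $N\setminus T$ to $S$. Let $D_1$ be the union of the computable c-components of $D$, and let $D_2=D\setminus D_1$.

**Theorem 3** Suppose that every node of $D_2$ is free, which holds in particular if $D$ contains no pair of siblings. Let $M$ be regular and let $h$ be bounded and measurable. The set of values $\theta_h(M')$, over all $M'$ matching $M$, has the same closure as the set of values

$$\iint h(t,s)\,Q[D_1]\,Q''[D_2]\,\varphi_T(t)\,dx_D\,dt,\tag{11}$$

where $M''$ ranges over all models on $G$, whether or not they match $M$.

Proof: If $M'$ matches $M$, lemmas 1 and 2 show that $\theta_h(M')$ equals (11) with $M''=M'$.

Conversely, given $M''$, take its hidden noises to be independent of those of $M$. Let $M^*$ use the mechanisms of $M''$ on $D_2$ and those of $M$ elsewhere. Then $Q^*[D]=Q[D_1]Q''[D_2]$, so $\theta_h(M^*)$ equals (11). By lemma 11, matching models approach this value.

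If $D$ contains no siblings, each $V\in D_2$ is a c-component by itself after the first step 2 of Core($\{V\}$). It is not computable, so it is never deleted, and $V$ is free. □

## Conclusion

For real-valued variables with conditional densities, we have determined the causal graphs in which data can demonstrate an effect, and those in which data can limit its strength. Both conditions are tested in polynomial time, with Identify as a subroutine. When a test fails, the data of no regular model can support the corresponding conclusion. A method that reaches it must be using assumptions beyond the graph. The models we construct oscillate rapidly, so a known Lipschitz bound on the mechanisms is one such assumption.

We have not solved the corresponding problem for finite-valued variables. Our conditions are not necessary there, since a strong instrument can demonstrate the effect of a binary treatment (Balke & Pearl 1997). Future work includes that case, and sharp bounds in graphs outside the scope of theorem 3.
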